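# Minimax infidelity of low rank tomography with a limited number of measurement bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the infidelity of non-adaptive quantum tomography depends on the number $k$ of measured bases. Acharya and Guţă observed that for nearly pure qubits the error keeps decreasing as random bases are added. We ask how large this gain is, where it stops, and which states share it. For $k$ above a constant multiple of the rank $r$, we determine the minimax infidelity up to universal constants, jointly in $k$, $r$, the sample size $N$, the dimension $d$ and the distance from the pure states. The lower bound holds for all designs, and random bases attain it.

Rank two is exceptional. Reaching infidelity $\delta$ takes $\Theta\big(d/(\delta^2\log\min\{k,1/\delta\})\big)$ copies for $r=2$, but $\Theta(dr^2/\delta^2)$ copies for every $r\ge3$, however many bases are added. Thus the logarithm in the lower bound of Haah et al. is necessary at rank two and removable at all higher ranks. For rank two and random bases we also find the exact asymptotic risk $\kappa_d/\sqrt{N\log\min\{k,\sqrt N\}}$, and show that $\kappa_d\sim\sqrt d$. For a qubit, no non-adaptive design has a smaller constant.

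## 1. Introduction

Experiments on small quantum systems usually aim to prepare a pure state, and use tomography to find out how the preparation fell short [1]. The answer is contained in the small eigenvalues of the density matrix and their eigenvectors, to which the infidelity is particularly sensitive. Two resources limit the accuracy: the number $N$ of copies, and the number $k$ of distinct bases that the apparatus must implement.

For norm distances, low rank states need few bases. This line of work goes back to compressed sensing tomography [2, 3] and to recovery from a few random bases [4]. Recent results show that a constant number of bases retains a constant fraction of the quantum Fisher information of pure states [5, 6]. For rank $r$, $\tilde O(r)$ bases give nearly optimal trace norm error [7].

The infidelity is less well understood. Adaptive measurements achieve the rate $1/N$, while a fixed finite set of bases achieves only $1/\sqrt N$ near the pure states [8, 9]. Ferrie and Blume-Kohout [10] noticed that the argument for $1/\sqrt N$ fails for the covariant qubit measurement, and obtained the lower bound $1/\sqrt{N\log N}$ in relative entropy. For mixed states of rank at most $r$, Haah et al. [11] proved that non-adaptive single-copy measurements need $\Omega(dr^2/(\delta^2\log(1/\delta)))$ copies to reach infidelity $\delta$. They deduced from [3] that $O(dr^2/\delta^2)$ copies suffice. The corresponding gap for the trace norm was closed in [12]. To our knowledge the gap for the infidelity has remained open.

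Our starting point is an observation of Acharya and Guţă [13]. In a one-parameter qubit model they found that the constant in front of $1/\sqrt N$ tends to zero as random bases are added, because the mean Fisher information of the small eigenvalue diverges at a pure state. They concluded that estimation in infidelity is not 'compressive'. This suggests a design question: *what is the best infidelity achievable with $k$ bases, and for which families of states is it worth increasing $k$?*

Theorem 1 answers this question for all dimensions and ranks. At rank two, $k$ bases reduce the risk by a factor of order $\sqrt{\log k}$, until $k$ is a power of $N/d$. At rank $r\ge3$, a similar gain exists for states within distance $\eta$ of a pure state, but it stops at $k\approx r/\eta$. Over all states of rank at most $r\geq 3$ there is no gain, and $O(r)$ bases are optimal up to a constant.

We then turn to exact constants. Theorem 2 reduces the rank two problem to the estimation of a rank one matrix in Gaussian noise. Theorem 3 evaluates the risk of that problem in large dimension.

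## 2. Non-adaptive tomography with $k$ bases

A *design* $\mathcal S$ consists of $k$ orthonormal bases of $\mathbb C^d$ and an allocation of $N$ copies among them, all fixed in advance. We write $\sum_e$ for the sum over its $kd$ vectors, and $A[e]:=\langle e|A|e\rangle$. In the *random design* the bases are independent and Haar distributed, and each is measured $m\ge1$ times, so that $N=mk$.

Let $\mathbb S_r$ be the set of states of rank at most $r$. For $0<\eta\le1$, let $\mathbb S_r(\eta)$ consist of those with $1-\lambda_{\max}(\rho)\le\eta$. With $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, the minimax infidelity is
$$
R(\mathcal S;r,\eta):=\inf_{\hat\rho}\ \sup_{\rho\in\mathbb S_r(\eta)}\mathbb E\,[1-F(\rho,\hat\rho)].\tag{1}
$$
The expectation is over the outcomes only. A random design is therefore drawn once and must work for all states. Logarithms are natural, and $c,C$ denote positive universal constants which may change from line to line.

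We use the Bures metric on positive matrices [14],
$$
b(A,B)^2:=\operatorname{Tr}A+\operatorname{Tr}B-2\|\sqrt A\sqrt B\|_1=\min_{XX^*=A,\ YY^*=B}\|X-Y\|_2^2 .
$$
It does not increase under compression by a projection, and its square is additive over direct sums. It also satisfies
$$
\begin{gathered}
b(A+A',B+B')^2\le b(A,B)^2+b(A',B')^2,\\
b(A,B)^2\le\|A-B\|_1,\qquad b(A,B)^2\le\lambda^{-1}\|A-B\|_2^2,
\end{gathered}\tag{2}
$$
where $\lambda$ is any lower bound on the non-zero eigenvalues of $A$ and $B$. The first inequality follows by concatenating factors. The other two follow from $b\le\|\sqrt A-\sqrt B\|_2$, by the Powers–Størmer inequality and by expanding in the two eigenbases respectively. For states,
$$
\tfrac12b(\rho,\sigma)^2\le1-F(\rho,\sigma)=\min_{z\ge0}b(\rho,z\sigma)^2\le b(\rho,\sigma)^2,\tag{3}
$$
with the minimum attained at $z=F$.

Given a unit vector $\psi$, put
$$Q:=\mathbb 1-\psi\psi^*,\qquad u=u(e):=d\,|\langle\psi|e\rangle|^2 .$$
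Every $\rho\in\mathbb S_r$ with $\rho[\psi]>0$ has the Schur complement decomposition
$$
\rho=vv^*+S,\qquad v=\rho\psi/\sqrt{\rho[\psi]},\qquad S=QSQ\ge0,\qquad\operatorname{rank}S\le r-1.\tag{4}
$$
A uniformly distributed unit vector can be written, up to a phase, as
$$
e=\sqrt{u/d}\;\psi+\sqrt{1-u/d}\;f,\tag{5}
$$
where $f$ is uniform on the sphere of $\psi^\perp$ and independent of $u$. The density of $u$ on $[0,d]$ is $\frac{d-1}d(1-u/d)^{d-2}$. It is at most $1$ everywhere, and at least $1/3$ on $[0,1]$. Finally, for $f$ uniform on the sphere of $\mathbb C^n$ and $B$ Hermitian,
$$
\mathbb E\,B[f]^2=\frac{(B,B)}{n(n+1)},\qquad\text{where}\quad(A,B):=\operatorname{Tr}AB+\operatorname{Tr}A\operatorname{Tr}B.\tag{6}
$$

## 3. Bounds for the minimax infidelity

**Theorem 1.** *Let $2\le r\le d$ and $0<\eta\le1$. Define*
$$
\Psi:=\min\Big\{1,\ \frac dN+\min\Big(\eta,\ r\sqrt{\frac d{NL}}\Big)\Big\},\qquad
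L:=\begin{cases}\log(2+\min\{k,\,N/d\}),&r=2,\\ \log(2+\min\{k/r,\,1/\eta\}),&r\ge3.\end{cases}
$$

*(a) Every design with at most $k$ bases satisfies $R(\mathcal S;r,\eta)\ge c\Psi$. With $k=\infty$, the same bound holds for every product of $N$ single-copy POVMs.*

*(b) If $k\ge Cr$, the random design satisfies $R(\mathcal S;r,\eta)\le C\Psi$ with probability at least $1-\exp(-rd)$.*

Taking $\eta=1$ gives the sample complexity.

**Corollary 1.** *Let $\delta\le c$ and $Cr\le k\le\infty$. The least $N$ for which some design with at most $k$ bases has mean infidelity at most $\delta$ on all of $\mathbb S_r$ is*
$$
\Theta\Big(\frac d{\delta^2\log\min\{k,1/\delta\}}\Big)\quad\text{if }r=2,\qquad\qquad\Theta\Big(\frac{dr^2}{\delta^2}\Big)\quad\text{if }r\ge3.
$$
*Arbitrary non-adaptive single-copy POVMs have the same complexity as $k=\infty$.*

Indeed, for $r\ge3$ the factor $L$ is of order one. For $r=2$, part (a) requires $(N/d)L\ge c/\delta^2$. Either $N/d\ge\delta^{-2}$ or $L\le C\log\min\{k,1/\delta\}$, and in both cases the lower bound follows. The upper bound is part (b) with $\min\{k,\lceil1/\delta\rceil\}$ bases.

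The proof of Theorem 1 is in Appendix C, and we describe its ingredients here. Near a pure state $\psi$, an outcome $e$ carries information of order $1/u(e)$ about the block $Q\rho Q$. Since $u$ has positive density at zero, the mean of $1/u$ diverges logarithmically, as seen for qubits in [10, 13]. An additional eigenvalue of size $\eta$ cuts off the divergence at $u\approx\eta$. A state of rank two with such an eigenvalue has no smaller one left to estimate. A state of rank three does, which explains the two cases.

A Fisher information bound would cut off the divergence at the smallest of the $kd$ values of $u$, and give $\log(kd)$. This is too large in high dimension, because a few very informative outcomes cannot determine $rd$ parameters. The following lemma captures this saturation. Here $\mathsf I$ denotes mutual information and $g(z):=\min\{z,\sqrt z\}$.

**Lemma 1.** *Let $\rho$ be a random state, and let a measurement with finitely many outcome probabilities $p_j=p_j(\rho)$ be repeated $m$ times. Then*
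$$\mathsf I(\rho;\mathrm{data})\le C\sum_{j:\ \mathbb Ep_j>0} g\Big(\frac{m\operatorname{Var}p_j}{\mathbb Ep_j}\Big).$$

For the upper bound, half of the bases locate the leading eigenvector $\psi$. The outcomes of the other half are then reweighted in favour of small $u$. This adaptation takes place entirely in the data analysis. For $0<t\le1$ define
$$
w(e):=1+\frac1{t+u(e)},\qquad\|\Delta\|_w:=\frac1k\sum_ew(e)\,|\Delta[e]|,\qquad\ell:=1+\log\frac1t .\tag{7}
$$

**Lemma 2.** *There is a universal $C_0$ such that, if $k\ge C_0rt^{-4}$, the random design has the following property with probability at least $1-\exp(-ckdt^3)$. For all unit vectors $\psi$ and all traceless Hermitian $\Delta$ of rank at most $2r$,*
$$
\frac1{kd}\sum_ew(e)\le C\ell,\qquad\|\Delta\|_w\ge c\,\big(\|\Delta\|_2+\ell\,\|Q\Delta Q\|_2\big).\tag{8}
$$

The weights thus amplify the signal in $Q\rho Q$ by $\ell$, while the noise will be shown to grow only by $\sqrt\ell$. Unweighted inequalities of this type, and their proof by concentration and nets, are well known for random measurements [15, 16, 17]. The new feature is the term $\ell\|Q\Delta Q\|_2$.

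## 4. The rank two model

We now fix $d$, put $n=d-1$, and look for the exact constant. Let $G$ be a standard Gaussian vector in the space of Hermitian $n\times n$ matrices with the inner product (6). Consider the observation $Y=B+G$, where $B\ge0$ has rank at most one, and define
$$
\kappa_d:=\inf_{\hat B\ge0}\ \sup_B\ \mathbb E\,b\big(B,\hat B(Y)\big)^2.\tag{9}
$$
Randomised estimators do not lower this value, since $b(B,\cdot)^2$ is convex. For $d=2$ it is the minimax mean square error in estimating $\sqrt h$ from one observation of $\mathcal N(h,1/2)$, where $h\ge0$.

**Theorem 2.** *Fix $d\ge2$, let $k,N\to\infty$, and put $K:=\min\{k,\sqrt N\}$.*

*(a) For the random design, with any sequence of repetition numbers $m\geq1$,*
$$\sqrt{N\log K}\;R(\mathcal S;2,1)\longrightarrow\kappa_d\quad\text{in probability.}$$

*(b) For $d=2$, every sequence of designs with at most $k$ bases satisfies $\liminf\sqrt{N\log K}\,R(\mathcal S;2,1)\ge\kappa_2$. With $K=\sqrt N$, the same holds for arbitrary products of POVMs.*

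In particular, the non-adaptive minimax infidelity of a qubit is asymptotic to $\kappa_2\sqrt{2/(N\log N)}$. Using only $k=N^\alpha$ bases, with $0<\alpha\le1/2$, multiplies it by $(2\alpha)^{-1/2}$. Beyond $\sqrt N$ bases there is no further gain at leading order.

The proof is in Appendix D. It rests on the following expansion. Let $e$ be uniform, let $\Delta$ be Hermitian, and let $\varphi$ be either $w$ or $u^{-1}\mathbf 1\{u\ge t\}$. Then
$$
\mathbb E\big[\varphi\cdot(d\,\Delta[e])^2\big]=(Q\Delta Q,Q\Delta Q)\log\frac1t+O_d(\|\Delta\|_2^2).\tag{10}
$$
To see this, note that the region $u>1$ contributes only to the error term. For $u\le1$ the density of $u$ is $(d-1)/d+O(u)$, and (5) gives $d\,\Delta[e]=d\,\Delta[f]+O_d(\sqrt u\,\|\Delta\|_2)$. Applying (6) and integrating in $u$ gives (10). A similar logarithmic divergence produces $\sqrt{N\log N}$ rates in classical location models whose density vanishes linearly at an endpoint [18].

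## 5. Large dimensions

Up to a multiple of the identity, $G$ is a GUE matrix with entries of variance one. Model (9) is therefore a spiked Wigner model, and its minimax risk is governed by the threshold at which the spike becomes visible.

**Theorem 3.** $\ \kappa_d/\sqrt d\to1$ *as* $d\to\infty$.

Hence, when the limit of Theorem 2 is taken first and $d$ is then large, random bases need $(1+o(1))\,d/(\delta^2\log\min\{k,1/\delta\})$ copies at rank two.

*Proof.* Write $B=\theta\sqrt n\,ff^*$ with $\|f\|=1$.

For the lower bound we use the second moment method for spiked models [19]. Fix $\theta<1$ and take $f$ uniform. Write an estimator as $\hat B=z\hat\sigma$, with $\hat\sigma$ a state. Minimising over $z$ gives $b(B,\hat B)^2\ge\theta\sqrt n\,(1-\hat\sigma[f])$.

Let $P_0$ be the law of $\theta n^{-1/2}\mathbb 1+G$, and let $\Lambda_f$ be the density of the law of $Y$ with respect to $P_0$. With $y=|\langle f|f'\rangle|^2$ we have $\mathbb E_0\Lambda_f\Lambda_{f'}=\exp(\theta^2(ny-1))$. For independent uniform $f,f'$, the density of $y$ is at most $n\exp(-(n-2)y)$. Since $\|\hat\sigma\|_2\le1$, the Cauchy–Schwarz inequality gives, for large $n$,
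$$
\big(\mathbb E\,\hat\sigma[f]\big)^2\le\mathbb E_0\big\|\mathbb E_f\Lambda_f\,ff^*\big\|_2^2\le\mathbb E\big[y\exp(n\theta^2y)\big]\le\frac n{(n-2-n\theta^2)^2}\to0 .
$$
Thus $\liminf\kappa_d/\sqrt n\ge\theta$ for every $\theta<1$.

For the upper bound, put $\chi(\theta)=\theta-1/\theta$ for $\theta>1$ and $\chi(\theta)=0$ otherwise. Let $\hat f$ be a top eigenvector of $Y$, let $\hat\theta=\operatorname{Tr}Y/\sqrt n$, and take $\hat B=\sqrt n\,\chi(\hat\theta)\hat f\hat f^*$. The function $\chi$ is 2-Lipschitz and $\operatorname{Var}\operatorname{Tr}G=n/(n+1)$. By (2), replacing $\hat\theta$ with $\theta$ therefore changes the square root of the risk by at most $\sqrt2$. After this replacement, the loss divided by $\sqrt n$ is
$$\theta+\chi(\theta)-2\sqrt{\theta\chi(\theta)}\,|\langle f|\hat f\rangle| .$$
It suffices to bound its mean along sequences $\theta_n\to\theta\in[0,\infty]$.

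If $\theta\le1$, the limit is $\theta\le1$.

If $1<\theta<\infty$, we use that $|\langle f|\hat f\rangle|^2\to1-\theta^{-2}$ in probability for a fixed spike $\theta$ [20]. The squared overlap is non-decreasing in $\theta$, being the derivative of the convex function $\lambda_{\max}(Y)/\sqrt n$. The convergence therefore also holds along $\theta_n$, and the limit of the loss is $1/\theta<1$.

If $\theta=\infty$, the Davis–Kahan inequality gives $1-|\langle f|\hat f\rangle|\le C\|G\|_{\rm op}^2/(n\theta_n^2)$. As $\mathbb E\|G\|_{\rm op}^2\le Cn$, the mean is $O(1/\theta_n)$. ∎

## 6. Conclusions

We have determined how much non-adaptive tomography gains in infidelity from additional bases. The failure of compression noticed in [13] persists in every dimension at rank two, where the optimal order requires a number of bases polynomial in $1/\delta$. At higher ranks it is confined to nearly pure states, and $O(r)$ random bases are minimax optimal up to a constant over the full model.

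Some questions remain. The estimator behind Theorem 1 uses $r$ and $\eta$, and we do not claim that it can be computed efficiently. For $d\ge3$ we have shown that random bases are optimal in order, but not that $\kappa_d$ is the best constant among all designs. It would also be interesting to obtain the exact constant when $d$ grows together with $N$.

## Appendix A. Proof of Lemma 1

Let $X\ge0$ be bounded with mean $\mu>0$, put $z=\operatorname{Var}X/\mu$, and let $Y$ be Poisson with mean $X$. We first show that $\mathsf I(X;Y)\le Cg(z)$.

The relative entropy of $\mathrm{Poi}(x)$ with respect to $\mathrm{Poi}(\mu)$ is $x\log(x/\mu)-x+\mu\le(x-\mu)^2/\mu$. Hence $\mathsf I(X;Y)\le z$, which settles the case $z\le1$.

For $z>1$, let $J=\lfloor\sqrt X\rfloor$. Given $J=0$, the variance of $X$ is at most its mean. Given $J=j\ge1$, the variance is at most $(2j+1)^2/4$ and the mean is at least $j^2$. The previous bound therefore gives $\mathsf I(X;Y|J)\le9/4$. Put $j_0=\lfloor\sqrt\mu\rfloor$ and compare the law of $J$ with the distribution $2^{-|j-j_0|}/3$ on $\mathbb Z$. This bounds the entropy by
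$$H(J)\le\log3+\mathbb E|J-j_0|\le\log3+1+\mathbb E|X-\mu|/\sqrt\mu\le3+\sqrt z .$$
So $\mathsf I(X;Y)\le H(J)+9/4\le C\sqrt z$.

Now repeat the measurement an independent $\mathrm{Poi}(2m)$ number of times. By Cantelli's inequality this number is at least $m$ with probability at least $2/3$. The resulting counts thus carry at least $2/3$ of the information in $m$ repetitions. Given $\rho$, they are independent Poisson variables with means $2mp_j$, so their joint information is at most the sum of the individual ones. The lemma follows from $g(2z)\le2g(z)$. ∎

## Appendix B. Proof of Lemma 2

We use two standard facts. First, if $Z$ is a function of $k$ independent Haar unitaries which is $\Lambda$-Lipschitz for the metric $(\sum_s\|U_s-U_s'\|_2^2)^{1/2}$, then [21, Corollary 17]
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp(-cdx^2/\Lambda^2).\tag{B.1}$$
Second, any set of matrices with rank at most $2r$ and unit Frobenius norm contains an $\epsilon$-net of size at most $(C/\epsilon)^{Crd}$ [22].

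Normalise $\|\Delta\|_2=1$ and put
$$h(e):=\min\{1,d\,|\Delta[e]|\},\qquad Z:=\frac1{kd}\sum_ew(e)h(e)\le\|\Delta\|_w .$$

***Bound on the mean.*** For $f$ uniform on the sphere of $\mathbb C^n$, the moment $\mathbb EB[f]^4$ is a sum of 24 products of traces, divided by $n(n+1)(n+2)(n+3)$. Each product is at most $(B,B)^2$. By (6) and the Paley–Zygmund inequality,
$$\mathbb P\big(n|B[f]|\ge\|B\|_2/2\big)\ge1/96.\tag{B.2}$$
Taking $n=d$ gives $\mathbb EZ\ge\mathbb Eh\ge c$.

Next let $\beta=\|Q\Delta Q\|_2\le1$. By (5),
$$\big|d\,\Delta[e]-(d-u)\Delta[f]\big|\le u+2\sqrt{ud}\,|\langle\psi|\Delta|f\rangle| .$$
For $u\le1$ the right side has conditional mean at most $4\sqrt u$, and $d-u\ge d-1$. So (B.2) with $n=d-1$ gives $\mathbb E[h\,|\,u]\ge c\beta-4\sqrt u$. Therefore
$$\mathbb EZ\ge\frac13\int_0^1\frac{\mathbb E[h\,|\,u]}{t+u}\,\mathrm du\ge c\beta\log\frac1t-3 .$$
A suitable convex combination of the two bounds gives $\mathbb EZ\ge c_1(1+\ell\beta)$, with $c_1$ universal. Since the density of $u$ is at most one, we also have $\mathbb Ew\le C\ell$.

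***Bound on the fluctuations.*** We have $w\le2/t$, and $w$ is a $t^{-3/2}$-Lipschitz function of $\sqrt u$. Consider one basis, formed by the columns of $U$, and change $(U,\psi)$ to $(U',\psi')$. Summing over this basis,
$$
\begin{aligned}
\frac1d\sum|w-w'|&\le t^{-3/2}\|U^*\psi-U'^*\psi'\|,\\
\frac1d\sum|h-h'|&\le\|U^*\Delta U-U'^*\Delta U'\|_1\le2\|U-U'\|_2 .
\end{aligned}
$$
Hence $Z$ is $Ct^{-3/2}k^{-1/2}$-Lipschitz in the unitaries and $t^{-3/2}$-Lipschitz in $\psi$. By (B.1), for fixed $(\psi,\Delta)$ we have $Z\ge\mathbb EZ-c_1/4$ except with probability $\exp(-ckdt^3)$.

***Continuity in $\Delta$.*** Consider the seminorm
$$\Gamma(A):=\frac1k\sum_e\big|A[e]-\operatorname{Tr}A/d\big|$$
on Hermitian matrices. If $\|A\|_2=1$, its mean is at most one by (6), and it is $2k^{-1/2}$-Lipschitz in the unitaries. Except with probability $\exp(Crd-ckd)$, it is therefore at most $2$ on a $\frac12$-net of the Hermitian matrices of unit norm and rank at most $2r$.

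Let $M$ be its supremum over all such matrices. A Hermitian matrix of rank at most $4r$ is the sum of two orthogonal ones of rank at most $2r$. So $M\le2+M/\sqrt2$, and $\Gamma(A)\le10\|A\|_2$ for rank at most $4r$. On this event $Z$ is $20/t$-Lipschitz in the traceless matrix $\Delta$.

***The union bound.*** Take nets of mesh $c_2t^{3/2}$ for $\psi$ and for traceless $\Delta$, with $c_2$ small. They contain at most $\exp(Crd\ell)$ pairs. Since $\ell\le1/t$, we have $kdt^3\ge C_0rd\ell$. For $C_0$ large, the fluctuation bound thus holds at all these pairs with the required probability. Moving to the nearest pair changes each of $Z$ and $c_1\ell\beta$ by at most $c_1/4$. This proves the second inequality in (8). The first follows from the same argument with $h\equiv1$, using the upper tail. ∎

## Appendix C. Proof of Theorem 1

### C.1. The lower bound

For a Haar distributed pure state, every measurement on $N$ copies has mean infidelity at least $(d-1)/(N+d)$ [23]. This gives $R\ge c\min\{1,d/N\}$. It remains to prove $R\ge c\min\{\eta,r\sqrt{d/(NL)}\}$. As in [11], we apply Fano's inequality to states with a small component on a random subspace.

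***The prior.*** Let $V=(\psi,\phi)$ be a Haar distributed orthonormal pair, which we reveal to the estimator. If $r=2$, put $a=0$ and $\mathcal H=\psi^\perp$. If $r\ge3$, put $a=\eta/4$ and $\mathcal H=\{\psi,\phi\}^\perp$. Let
$$n=\dim\mathcal H\ge d/3,\qquad q=\max\{1,\min(r-2,\lfloor n/4\rfloor)\},$$
so that $cr\le q\le r$. Let $\Pi$ be a uniformly distributed projection of rank $q$ in $\mathcal H$. For a large constant $d_0$, let $T=1$ if $d\ge d_0$, and let $T$ be independent and uniform on $[0,1]$ otherwise. For a small constant $\gamma\le1/4$, set
$$
\rho=(1-a-\delta T)\psi\psi^*+a\,\phi\phi^*+\delta T\,\frac\Pi q,\qquad\delta=\gamma\min\Big\{\eta,\ q\sqrt{\frac d{NL}}\Big\}.
$$
Then $\rho\in\mathbb S_r(\eta)$.

***Small balls.*** We claim that there is a universal $c_3>0$ such that, for every state $\sigma$,
$$\mathbb P\big(b(\rho,\sigma)^2\le c_3\delta\,\big|\,V\big)\le\tfrac1{16}\exp(-cqd).\tag{C.1}$$
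By the triangle inequality, we may replace $\sigma$ by a member $\rho'$ of the family with the same $V$, and $c_3$ by $4c_3$.

If $d\ge d_0$, then
$$b(\rho,\rho')^2=2\delta\big(1-\|\Pi\Pi'\|_1/q\big)\ge2\delta\big(1-\|\Pi\Pi'\|_2/\sqrt q\big).$$
The quantity $\|\Pi\Pi'\|_2$ is a 1-Lipschitz function of the Haar unitary generating $\Pi$, with mean at most $q/\sqrt n\le\sqrt q/2$. By (B.1), the event $b^2\le\delta/2$ has probability at most $\exp(-cqd)$. Choosing $d_0$ large supplies the factor $1/16$.

If $d<d_0$, then $b(\rho,\rho')^2\ge\delta(\sqrt T-\sqrt{T'})^2$. Since $qd$ is bounded, (C.1) holds for $c_3$ small.

***Bound on the information.*** Fix a unit vector $e$, and put $u'=d|\langle\phi|e\rangle|^2$ and $W=u+au'+\delta$. Since $a\ge\delta$ when $r\ge3$, and $\operatorname{Var}(\Pi[e]\,|\,V)\le q/n^2$, we have
$$\mathbb E(\rho[e]\,|\,V)\ge\frac W{4d},\qquad\operatorname{Var}(\rho[e]\,|\,V)\le\frac{C\delta^2}{qd^2}.$$
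For $d<d_0$ the second bound holds simply because the variance is at most $\delta^2$. The law of $W$ does not depend on $e$.

We allow the settings to be POVMs with rank one effects $\omega_je_je_j^*$, with $kd$ effects in total (some possibly zero). If the setting containing effect $j$ is used $m_j$ times, then $\sum_jm_j\omega_j=Nd$. The settings are independent given $\rho$. Lemma 1 and the concavity of $g$ therefore give
$$
\mathsf I(\rho;\mathrm{data}\,|\,V)\le C\sum_j\mathbb E\,g\Big(\frac{m_j\omega_j\delta^2}{qd\,W}\Big)\le Ckd\;\mathbb E\,g(\zeta/W),\qquad\zeta:=\frac{N\delta^2}{qkd}.
$$
We bound the last expectation in three ways:
$$
\mathbb E\,g(\zeta/W)\le C\zeta\log\big(2+\min\{1/\zeta,\ 1/\delta,\ 1/a\}\big).\tag{C.2}
$$
For the first, use $W\ge u$, recall that $u$ has density at most one, and split the integral at $u=\zeta$ and $u=1$. The part below $\zeta$ is at most $\int_0^\zeta\sqrt{\zeta/u}\,\mathrm du=2\zeta$. For the second, use $g(z)\le z$ and $W\ge u+\delta$. The third concerns only $r\ge3$. There $(u,u')$ has density
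$$\frac{(d-1)(d-2)}{d^2}\Big(1-\frac{u+u'}d\Big)^{d-3}\le\exp(3-u-u')$$
on $u+u'\le d$, so that
$$\mathbb EW^{-1}\le C\int_0^\infty\exp(-u')\Big(1+\log\Big(1+\frac1{au'}\Big)\Big)\mathrm du'\le C\log(2+1/a).$$

Put $x=N\delta^2/(q^2d)\le\gamma^2/L$. Then $kd\zeta=qdx$ and $1/\zeta=k/(qx)$. For $r=2$ we also have $1/\delta\le1/\delta^2=N/(dx)$. In both cases (C.2) yields
$$\mathsf I(\rho;\mathrm{data}\,|\,V)\le Cqd\,x\big(L+\log(2+1/x)\big)\le C\gamma\,qd .$$

When $k=\infty$ we use only the last two bounds in (C.2), which do not involve the number of effects. The conclusion then extends to all POVMs. Indeed, mutual information is a supremum over finite partitions of the outcomes, and every finite POVM has a rank one refinement.

***Conclusion.*** Fano's inequality for general priors [24] states that if every ball of a given radius has prior mass at most $p$, then any estimator comes within that radius of the truth with probability at most $(\mathsf I+\log2)/\log(1/p)$. Applying it given $V$ and averaging,
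$$\mathbb P\big(b(\rho,\hat\rho)^2\le c_3\delta\big)\le\frac{C\gamma qd+\log2}{cqd+\log16}\le\frac12$$
for $\gamma$ small. By (3), $R\ge c_3\delta/4$. This proves (a).

### C.2. The upper bound

***A weighted minimum distance estimator.*** We use a weighted version of Yatracos' estimator [25]. Fix $\psi$, $t$ and a design with equal repetitions that satisfies (8). Let $\hat P$ be the empirical distribution of the $N$ outcomes $e_i$, and let $P_\sigma(e)=\sigma[e]/k$, so that $\mathbb E\hat P=P_\rho$. Let $\mathcal A$ be the family of sets $\{e:\sigma[e]>\sigma'[e]\}$ with $\sigma,\sigma'\in\mathbb S_r$, and put
$$\|\mu\|_*:=\max_{A\in\mathcal A}\Big|\sum_{e\in A}w(e)\mu(e)\Big| .$$
Given a compact set $\mathcal M\subset\mathbb S_r$, let $\hat\rho$ minimise $\|\hat P-P_\sigma\|_*$ over $\sigma\in\mathcal M$. On $\mathbb S_r$ we have $\|\sigma-\sigma'\|_w\le2\|P_\sigma-P_{\sigma'}\|_*$, and hence
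$$\|\hat\rho-\sigma\|_w\le4\|\hat P-P_\sigma\|_*\qquad\text{for all }\sigma\in\mathcal M.\tag{C.3}$$

Writing $\sigma=XX^*$ and $\sigma'=X'X'^*$ shows that membership in a set of $\mathcal A$ is decided by the sign of a quadratic polynomial in $4rd$ real parameters. So $\mathcal A$ has VC dimension at most $Crd$ [26]. Symmetrisation and the entropy bound for VC classes [27, Sections 2.3, 2.6 and 2.14] then give
$$
\mathbb E\|\hat P-P_\rho\|_*^2\le\frac{Crd}{N^2}\,\mathbb E\sum_{i=1}^Nw(e_i)^2=\frac{Crd}N\sum_ew(e)^2P_\rho(e).\tag{C.4}
$$
This step needs independent outcomes, but not identically distributed ones. After symmetrising, one conditions on the outcomes and chains in $L^2$ of the probability measure with masses proportional to $w(e_i)^2$.

***Two preliminary estimators.*** Take $t=1$ and any $\psi$, so that $1\le w\le2$. With $\mathcal M=\mathbb S_r$, equations (8), (C.3), (C.4) and (2) give a *pilot* $\tilde\rho\in\mathbb S_r$ with
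$$\mathbb E\|\tilde\rho-\rho\|_2^2\le Crd/N,\qquad\mathbb E\,b(\tilde\rho,\rho)^2\le Cr\sqrt{d/N}.\tag{C.5}$$

Next apply the construction with $r=1$ and $\mathcal M=\mathbb S_1$. Let $\sigma$ be the projection onto a top eigenvector of $\rho\in\mathbb S_r(\eta)$. Then $\|P_\rho-P_\sigma\|_*\le4\eta$, so $\mathbb E\|\hat\rho-\sigma\|_2^2\le C(d/N+\eta^2)$. Since $\hat\rho$ is pure, $1-F(\rho,\hat\rho)\le\eta+\frac12\|\hat\rho-\sigma\|_2^2$. Hence
$$R\le C(d/N+\eta).\tag{C.6}$$

***The local estimator.*** Let $t\le1/2$ and $\mathcal M=\{\sigma\in\mathbb S_r:\operatorname{Tr}Q\sigma\le t^2\}$, and suppose that $\rho\in\mathcal M$. We have
$$\rho\le2\psi\psi^*+2Q\rho Q,\qquad w^2u\le2u+2w,\qquad w^2\le4/t^2,\qquad\textstyle\sum_eu=kd .$$
Together with (8), these give $\sum_ew^2P_\rho\le C\ell$. So $\Delta=\rho-\hat\rho$ satisfies $\mathbb E\|\Delta\|_w\le C\sqrt{\ell rd/N}$.

Decompose $\rho=vv^*+S$ and $\hat\rho=v'v'^*+S'$ as in (4). Then $\|Qv\|,\|Qv'\|\le t$, and $\|v-v'\|\le C\min\{t,\|\Delta\|_2\}$. Also $S-S'=Q\Delta Q-Q(vv^*-v'v'^*)Q$. By (2), (8) and $t\le1/\ell$,
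$$
b(\rho,\hat\rho)^2\le\|v-v'\|^2+\|S-S'\|_1\le\sqrt{2r}\,\|Q\Delta Q\|_2+Ct\|\Delta\|_2\le\frac{C\sqrt r}\ell\|\Delta\|_w .
$$
Therefore
$$\mathbb E\,b(\rho,\hat\rho)^2\le Cr\sqrt{d/(N\ell)}.\tag{C.7}$$

***Combining the estimators.*** Take two disjoint groups of $\lfloor k/2\rfloor$ bases. Put $\varepsilon=rd/N$ and
$$t=\max\big\{(3C_0r/k)^{1/4},\ \varepsilon^{1/16},\ 2\sqrt\eta\big\},$$
omitting the last entry when $r=2$. Apply Lemma 2 to the first group with parameter $1$ and, if $t\le1/2$, to the second group with parameter $t$. For $C_0$ large, both conclusions hold with probability at least $1-\exp(-rd)$.

By (C.6) and $R\le1$, it remains to prove $R\le Cr\sqrt{d/(NL)}$ under the assumption $r\sqrt{d/(NL)}\le\eta$. For $r\ge3$ this assumption gives $\varepsilon\le\eta^2L\le2\eta$. For every $r$, it follows from the definitions that $\log(1/t)\ge L/16-C$. If $t>1/2$, then $L\le C$ and (C.5) suffices. We may thus assume $t\le1/2$, and then $\ell\ge cL$.

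Compute the pilot from the first group. Let $\psi$ be its top eigenvector and $\tilde\eta=1-\lambda_{\max}(\tilde\rho)$. If $\tilde\eta\le t^2/2$, output the local estimator computed from the second group. Otherwise output $\tilde\rho$.

By (C.5), the event $\|\tilde\rho-\rho\|_2\le t^2/4$ fails with probability at most $C\varepsilon/t^4\le C\varepsilon^{3/4}$. Suppose that it holds. If $\tilde\eta\le t^2/2$, then $\operatorname{Tr}Q\rho\le t^2$, and (C.7) applies conditionally on the pilot. The case $\tilde\eta>t^2/2$ cannot occur for $r\ge3$, because $\eta\le t^2/4$. For $r=2$ it implies that all non-zero eigenvalues of $\rho$ and $\tilde\rho$ are at least $t^2/4$. By (2), this case contributes at most $C\varepsilon/t^2\le C\varepsilon^{3/4}$.

Finally, $\ell\le1+\log(1/\varepsilon)$ gives $\varepsilon^{3/4}\le C\sqrt{\varepsilon/\ell}$. The total risk is at most $Cr\sqrt{d/(NL)}$, which proves (b). ∎

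## Appendix D. Proof of Theorem 2

In this appendix constants may depend on $d$. We put $\tau=(N\log K)^{-1/2}$ and identify $\psi^\perp$ with $\mathbb C^n$.

### D.1. The lower bounds

After refinement, the POVM on copy $i$ has outcome law $d\cdot\rho[e]\,\nu_i(\mathrm de)$ for some probability measure $\nu_i$ on unit vectors. Let $\nu=N^{-1}\sum_i\nu_i$. For $B\ge0$ of rank at most one, consider the states
$$\rho_B=(1-\tau\operatorname{Tr}B)\,\psi\psi^*+\tau B .$$
Following the idea in [10], we set aside the outcomes closest to orthogonal to $\psi$. Put $\gamma=(\log K)^{-1/4}$ and $t=\gamma/K$. For Hermitian $B$ define
$$D_B(e)=d\,B[e]-u\operatorname{Tr}B,\qquad I_t(B)=\int_{u\ge t}\frac{D_B^2}u\,\mathrm d\nu .$$
We show that $\liminf R/\tau\ge\kappa_d$ along any sequence of measurements and vectors $\psi$ satisfying the following conditions.

1. We have $\nu\{u<t\}\le N^{-1/2}$, and $\nu\{u<t\}=0$ whenever $K<\sqrt N$.
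2. For some $\beta\in[0,1]$, we have $I_t(B)/\log K\to\beta\,(B,B)$ for all Hermitian $B$.

***Local asymptotic normality.*** We work under $\rho_0$. The probability of observing some outcome with $u<t$ is at most $Nt\,\nu\{u<t\}\le\gamma$. Outside this event, the likelihood ratio of $\rho_B$ to $\rho_0$ is $\prod_i(1+\xi_i)$, where
$$\xi_i=\tau\,\mathbf 1\{u(e_i)\ge t\}\,D_B(e_i)/u(e_i).$$
Since $\int D_B\,\mathrm d\nu_i=0$, we have
$$
|\xi_i|\le C_B\gamma,\qquad\sum_i|\mathbb E\xi_i|\le C_BN\tau\,\nu\{u<t\}\to0,\qquad\sum_i\mathbb E\xi_i^2\to\beta\,(B,B).
$$
The log-likelihood ratio is therefore $\sum_i\xi_i-\frac\beta2(B,B)+o_P(1)$. The sum is linear in $B$ and, by Lindeberg's theorem, asymptotically centred Gaussian with variance $\beta(B,B)$. So the experiments converge to the observation of $\sqrt\beta\,B+G$, which can be simulated from $B+G$.

Put $\hat B=Q\hat\rho Q/\tau$ and $F=F(\rho_B,\hat\rho)$. By (3), $b(F\rho_B,\hat\rho)=\sqrt{1-F}$. Compressing by $Q$ and using the triangle inequality,
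$$\sqrt\tau\;b(B,\hat B)\le\sqrt{1-F}+(1-\sqrt F)\sqrt{\tau\operatorname{Tr}B}\le\big(1+\sqrt{\tau\operatorname{Tr}B}\big)\sqrt{1-F}.$$

We now use the Hájek–Le Cam asymptotic minimax theorem [28]. It applies to convergent experiments and to non-negative continuous losses with compact sublevel sets. It states that the supremum, over finite parameter sets, of the limit inferior of the maximal risk is at least the minimax risk of the limit experiment. With the loss $b(B,\cdot)^2$, this gives $\liminf R/\tau\ge\kappa_d$.

***Checking the conditions.*** Consider either the random design with $\psi$ fixed, or a fixed measurement with $\psi$ Haar distributed. In both cases each $u(e)$ has the law described after (5). Condition 1 then fails with probability at most $d\gamma$, by a union bound if $K=k<\sqrt N$ and by Markov's inequality otherwise. By (10), $\mathbb EI_t(B)=((B,B)+o(1))\log K$.

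For the random design, independence of the bases gives
$$\operatorname{Var}I_t(B)\le C_B/(kt)\le C_B/\gamma=o(\log^2K).$$
Thus condition 2 holds in probability with $\beta=1$. This proves the lower bound in (a).

For $d=2$ the matrix $B$ is a scalar. By Markov's inequality, $I_t(1)\le(1+\sqrt\gamma)\,\mathbb EI_t(1)$ with probability at least $\sqrt\gamma/(1+\sqrt\gamma)$, which eventually exceeds $2\gamma$. So some $\psi$ satisfies both this inequality and condition 1. Every subsequence then has a further subsequence satisfying condition 2. This proves (b).

### D.2. The upper bound

Fix $0<\epsilon<1/2$.

***A regular rule for the Gaussian model.*** Let $\pi(Y)$ be a nearest positive matrix of rank at most one to $Y$, in Frobenius norm. It is continuous almost everywhere, and $\|\pi(Y)-B\|_2\le2\|Y-B\|_2$. For vectors $x,y$ with $s=\|x\|^2+\|y\|^2$, we have
$$\|xx^*-yy^*\|_2^2\ge s^2/2-2|\langle x|y\rangle|^2\ge\tfrac s2\,b(xx^*,yy^*)^2 .$$
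Together with (2), this gives
$$b(B,\pi(Y))^2\le\min\big\{3\|Y-B\|_2,\ 8\|Y-B\|_2^2/\operatorname{Tr}B\big\}.\tag{D.1}$$
In particular $\kappa_d<\infty$. If $\|Y\|_2>M$, then $\operatorname{Tr}B$ or $\|Y-B\|_2$ exceeds $M/2$, so (D.1) is at most $16\|Y-B\|_2^2/M$. Fix $M$ with $16\,\mathbb E\|G\|_2^2/M\le\epsilon$.

Take a rule $\hat B_0$ with maximal risk at most $\kappa_d+\epsilon$. Its risk at $B=0$ is finite, so $\hat B_0^{1/2}$ is square integrable for Lebesgue measure on the ball $\|Y\|_2\le M$. Approximate it in $L^2$ of the ball by a continuous matrix function $H$. Define $\hat B=HH^*$ on the ball and $\hat B=\pi$ outside. On the ball $b(\hat B_0,\hat B)\le\|\hat B_0^{1/2}-H\|_2$, and the Gaussian densities are bounded uniformly in $B$. We can therefore arrange that $\hat B$ has maximal risk at most $\kappa_d+3\epsilon$.

This rule has the following stability property. For any sequence of parameters $B$ and random matrices $Y$,
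$$
Y-B\Rightarrow G,\quad\mathbb E\|Y-B\|_2^2=O(1)\qquad\Longrightarrow\qquad\limsup\mathbb E\,b(B,\hat B(Y))^2\le\kappa_d+3\epsilon.\tag{D.2}
$$
To prove it, pass to a subsequence. If $B$ converges, then (D.2) follows from almost everywhere continuity and uniform integrability, since the loss is $O(1+\|Y\|_2)$. If $\operatorname{Tr}B\to\infty$, the loss is eventually at most $8\|Y-B\|_2^2/\operatorname{Tr}B$, whose mean tends to zero. Outside the ball this bound is (D.1). Inside, it holds because the loss is at most $2\operatorname{Tr}B$ and $\|Y-B\|_2\ge\operatorname{Tr}B/2$.

***Localisation.*** Compute the pilot $\tilde\rho\in\mathbb S_2$ of Appendix C from the first $\lceil k/\log k\rceil$ bases. These account for at least $N/\log N$ copies, and they satisfy Lemma 2 with parameter $1$ with probability tending to one. Put
$$\alpha=N^{-1/2}\log^2N,\qquad\lambda_*=N^{-1/2}\log^5N .$$
By (C.3), (C.4) and the bounded differences inequality, $\|\tilde\rho-\rho\|_2\le\alpha$ except with probability $\exp(-c\log^3N)=o(\tau)$, uniformly in $\rho$. We condition on a pilot with this property.

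If $1-\lambda_{\max}(\tilde\rho)>\lambda_*$, output $\tilde\rho$. By (2), the loss is at most $2\alpha^2/\lambda_*=o(\tau)$.

Otherwise let $\psi$ be the top eigenvector of $\tilde\rho$. Then $\operatorname{Tr}Q\rho\le2\lambda_*$ and $\|Q\rho\psi\|\le\alpha$. In the decomposition (4), $S$ has rank at most one, and
$$\|v-\psi\|^2=o(\tau),\qquad Q\rho Q=S+o(\tau).\tag{D.3}$$

***Weighted least squares.*** Use the weights (7) with $t=K^{\epsilon-1}$, and note that $\lambda_*=o(t)$. The remaining $k_1\sim k$ bases account for $N_1\sim N$ copies. Write $\langle\cdot\rangle$ for the average over their $k_1d$ vectors, and define a bilinear form on Hermitian matrices by
$$J(\Delta,\Delta')=d^2\big\langle w\,\Delta[e]\,\Delta'[e]\big\rangle .$$
With probability tending to one, the design satisfies, for all $\psi,\Delta,\Delta'$,
$$
\begin{gathered}
J(\Delta,\Delta')=\ell\,(Q\Delta Q,Q\Delta'Q)+O(\|\Delta\|_2\|\Delta'\|_2),\qquad J(\Delta,\Delta)\ge\tfrac14\|\Delta\|_2^2,\\
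\langle w\rangle\le C\ell,\qquad\big\langle t/(t+u)^2\big\rangle\le C .
\end{gathered}\tag{D.4}
$$
Indeed, the expectations satisfy these relations with $\frac12$ in place of $\frac14$, by (10), (6) and the density bound for $u$. Each matrix entry of $J$, and each of the two averages, is a mean of $k_1$ independent terms of size and variance at most $C/t$. Since $k_1t\ge k^\epsilon/2$, Bernstein's inequality bounds the probability of a deviation of any fixed size by $2\exp(-ck^\epsilon)$. All terms are $Ct^{-3/2}$-Lipschitz in $\psi$, so a net of size polynomial in $k$ gives uniformity.

Define the unbiased estimator $\check\rho$ by
$$J(\check\rho,\Delta)=\frac d{N_1}\sum_iw(e_i)\,\Delta[e_i]\qquad\text{for all Hermitian }\Delta .$$
Put $\tau'=(N\ell)^{-1/2}$, $Y=Q\check\rho Q/\tau'$ and $B=S/\tau'$. By (D.3), $\mathbb EY=B+o(1)$.

***Asymptotic normality.*** Fix a Hermitian $n\times n$ matrix $A$. Define $\Delta_A$ by $J(\Delta_A,\Delta)=(A,Q\Delta Q)$ for all $\Delta$. Then
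$$(A,Y)=\frac1{\tau'N_1}\sum_iX_i,\qquad X_i=d\,w(e_i)\,\Delta_A[e_i].$$
By (D.4), the functional $J(\ell\Delta_A-A,\cdot)$ is bounded, and hence $\Delta_A=O(1/\ell)$. Substituting this in the first relation of (D.4) gives $\ell\,Q\Delta_AQ=A+O(1/\ell)$. Thus
$$J(\Delta_A,\Delta_A)=\big((A,A)+o(1)\big)/\ell .$$

Since $\operatorname{Tr}Q\rho=o(t)$, we have $d\,\rho[e]=u+o(t+u)$ uniformly in $e$. Also $w\le C/(t+u)$ and $wu-1=u-t/(t+u)$. Therefore
$$w\,\big|d\,w\,\rho[e]-1\big|\le o(w)+C+Ct/(t+u)^2,$$
whose average is $o(\ell)$ by (D.4). It follows that
$$\frac1{N_1}\sum_i\mathbb EX_i^2=d^3\big\langle w^2\rho[e]\,\Delta_A[e]^2\big\rangle=J(\Delta_A,\Delta_A)+o(1/\ell).$$
Moreover $\mathbb EX_i=O(1/\ell)$, because $w\rho[e]$ is bounded. Hence the variance of $(A,Y)$ tends to $(A,A)$. Each summand of $(A,Y)$ is bounded by $C_A/(t\sqrt N)\le C_AK^{-\epsilon}$. By Lindeberg's theorem, the hypotheses of (D.2) hold along every sequence of designs, states and pilots satisfying the conditions above.

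***Conclusion.*** Output $\psi\psi^*+\tau'\hat B(Y)$, normalised to have trace one. By (3), (2) and (D.3),
$$1-F(\rho,\hat\rho)\le\|v-\psi\|^2+\tau'\,b(B,\hat B(Y))^2=o(\tau)+\tau'\,b(B,\hat B(Y))^2 .$$
Since $\tau'/\tau\to(1-\epsilon)^{-1/2}$, property (D.2) shows that, with probability tending to one over the design,
$$R/\tau\le(\kappa_d+3\epsilon)(1-\epsilon)^{-1/2}+o(1).$$
As $\epsilon$ is arbitrary, this completes the proof of (a). ∎

## References

[1] H. Häffner et al., Nature 438, 643 (2005).

[2] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, Phys. Rev. Lett. 105, 150401 (2010).

[3] R. Kueng, H. Rauhut and U. Terstiege, Appl. Comput. Harmon. Anal. 42, 88 (2017).

[4] V. Voroninski, *Quantum tomography from few full-rank observables*, arXiv:1309.7669.

[5] B. Xiao, Z. Yang and H. Zhu, *Near-optimal multiparameter pure-state metrology with a constant number of bases*, arXiv:2611.17281.

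[6] W. Li and J. Liu, *The exact information cost of randomized measurements in quantum metrology*, arXiv:2611.00599.

[7] G. Cho and D. Kim, *Shadow bootstrapping: nearly minimal-setting pure-state tomography with shallow Clifford measurements*, arXiv:2611.06073.

[8] D. H. Mahler, L. A. Rozema, A. Darabi, C. Ferrie, R. Blume-Kohout and A. M. Steinberg, Phys. Rev. Lett. 111, 183601 (2013).

[9] A. Acharya and M. Guţă, *Minimax estimation of qubit states with Bures risk*, arXiv:1708.04941.

[10] C. Ferrie and R. Blume-Kohout, *Minimax quantum tomography: the ultimate bounds on accuracy*, arXiv:1503.03100.

[11] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *Sample-optimal tomography of quantum states*, arXiv:1508.01797.

[12] A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438.

[13] A. Acharya and M. Guţă, *Statistical analysis of low rank tomography with compressive random measurements*, arXiv:1609.03758.

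[14] R. Bhatia, T. Jain and Y. Lim, Expo. Math. 37, 165 (2019).

[15] P. Sen, *Random measurement bases, quantum state distinction and applications to the hidden subgroup problem*, Proc. 21st IEEE Conference on Computational Complexity (2006).

[16] Y. Chen, Y. Chi and A. J. Goldsmith, IEEE Trans. Inf. Theory 61, 4034 (2015).

[17] G. Aubrun and C. Lancien, *Zonoids and sparsification of quantum measurements*, Positivity 20, 1 (2016).

[18] M. Woodroofe, Ann. Math. Statist. 43, 113 (1972).

[19] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Ann. Statist. 46, 2416 (2018).

[20] F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. 227, 494 (2011).

[21] E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. 18, no. 78 (2013).

[22] E. J. Candès and Y. Plan, IEEE Trans. Inf. Theory 57, 2342 (2011).

[23] M. Hayashi, J. Phys. A 31, 4633 (1998); D. Bruß and C. Macchiavello, Phys. Lett. A 253, 249 (1999).

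[24] J. C. Duchi and M. J. Wainwright, *Distance-based and continuum Fano inequalities with applications to statistical estimation*, arXiv:1311.2669.

[25] Y. G. Yatracos, Ann. Statist. 13, 768 (1985).

[26] P. W. Goldberg and M. R. Jerrum, Machine Learning 18, 131 (1995).

[27] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).

[28] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory* (Springer, 1986), Chapter 7; see also A. W. van der Vaart, Ann. Statist. 30, 631 (2002).
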